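# Biharmonic Distance and the Estimation of Second-Order Consensus Networks from Steady-State Snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to estimate an undirected network on $N$ vertices from $m$ independent steady-state snapshots of the vertex positions, under second-order consensus dynamics with unit white noise. The covariance of a snapshot is the squared pseudoinverse of the Laplacian, and it can be arbitrarily ill-conditioned. We show that, for every connected graph with nonnegative weights and $m\ge C\log N$, the maximum likelihood Laplacian has Stein loss $O(\sqrt{\log N/m})$ per vertex with high probability. The estimator is a convex program without tuning parameters, and it needs no assumption on sparsity, incoherence, or condition number. The rate is minimax optimal for $m\le\sqrt N$. After a rescaling at each vertex, the estimate gives the steady-state distribution at the same rate in relative entropy per vertex. For every power of the pseudoinverse above two, this task can require $\Omega(N)$ snapshots.

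For unweighted graphs whose maximum degree $\Delta$ lies between a large constant and $N^{1/3}$, exact recovery takes $\Theta(\Delta^2\log N)$ snapshots when computation is unrestricted. With that many snapshots, the convex program misclassifies at most a small constant multiple of $\Delta N$ pairs. If adjacent vertices are within biharmonic distance $R$, then $O(R^2\Delta^4\log N)$ snapshots give exact recovery in polynomial time.

**Index Terms:** Second-order consensus, biharmonic distance, network identification, Gaussian graphical models, minimax estimation.

## I. Introduction

In a consensus network with stochastic disturbances, the vertex states fluctuate around their average, and the graph determines the size of the fluctuations [2]. For second-order dynamics, Yi, Yang, Zhang, and Patterson [1] showed that the variance of the difference between two positions is half the squared biharmonic distance [3] between the vertices. Equivalently, the steady state is a Gaussian projection of their *biharmonic embedding* of the graph.

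We consider the inverse question: how many observations of the steady state are needed to learn the network? The same statistical model describes the potentials in a resistive network with random injections [4]. The obstacle is the poor coherence of second-order systems. In a cycle, the positions of two adjacent vertices differ by order $\sqrt N$ [1], and the edges are revealed by cancellations of order one among these large differences. Guarantees that depend polynomially on a condition number then require a number of observations polynomial in $N$.

In this paper, we show that this dependence is unnecessary. Given $m$ independent snapshots of the positions, we prove the following.

1. For every connected weighted graph and $m\ge C\log N$, the maximum likelihood Laplacian has Stein loss $O(N\sqrt{\log N/m})$ (Theorem IV.1). A rescaled model satisfies the same bound in relative entropy (Theorem IV.2). Both rates are optimal for $m\le\sqrt N$ (Theorem VI.1).
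2. For unweighted graphs of maximum degree $\Delta$, exhaustive search recovers the graph from $O(\Delta^2\log N)$ snapshots (Theorem V.1). This is optimal for $\Delta$ between a large constant and $N^{1/3}$. At that sample size the convex program recovers the graph approximately (Corollary IV.4). A polynomial-time method recovers it exactly from $O(R^2\Delta^4\log N)$ snapshots if all edges have biharmonic length at most $R$ (Theorem V.2).
3. If the covariance is any power of the pseudoinverse above two, then no uniform bound in relative entropy is possible with $o(N)$ snapshots (Theorem VI.2).

The bounds for weighted graphs allow a small fraction of exceptional edges. Some exceptions are unavoidable (Proposition VII.2).

*Related work:* Rayas, Anguluri, and Dasarathy [4] studied the likelihood that we use, with an $\ell_1$ penalty in place of sign constraints. They allow signed entries and a general known injection covariance. They recover the support from order $\Delta^2\log N$ samples under an incoherence condition, with constants that depend on norms of the inverse network matrix. Related estimators for observed trajectories appear in [5], [6].

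Sparse Gaussian graphical models can be learned without condition number bounds by a search whose running time has the degree in the exponent [7]. Kelner, Koehler, Meka, and Moitra [8] gave polynomial-time algorithms for attractive and walk-summable models. Our precision matrix is the squared Laplacian. On a cycle its rows are $(1,-4,6,-4,1)$, so it belongs to neither class.

The result closest to Theorem IV.1 is that of Soloff, Guntuboyina, and Jordan [9]. They proved the rate $\sqrt{\log N/m}$ for sign-constrained maximum likelihood when the precision matrix has nonpositive off-diagonal entries, as in first-order consensus.

The quadratic part of our objective was used for graph fitting by Daitch, Kelner, and Spielman [10]. Our analysis uses power diagrams with prescribed masses [11]. Testing an equilibrium of forces against a monotone transport map is an idea from Serre's work on divergence-free tensors [12]. The iteration in Theorem V.2 is a form of multi-stage convex relaxation [13].

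Section II introduces the model and the estimator. Section III studies random samples of the biharmonic embedding. Sections IV and V treat weighted and unweighted networks. Section VI gives lower bounds and a comparison with other orders, Section VII gives examples, and Section VIII concludes.

## II. Preliminaries

### A. Concepts and Notation

Let $\mathcal G$ be a connected undirected graph on $\{0,\dots,N-1\}$, $N\ge2$, with weights $a_{ij}\ge0$ and weighted degrees $d_j=\sum_i a_{ij}$. For a pair $e=\{i,j\}$, put $b_e=e_i-e_j$. The Laplacian of $\mathcal G$ is $L=\sum_e a_eb_eb_e^\top$, with eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$. A *candidate Laplacian* is any matrix $K=\sum_e\kappa_eb_eb_e^\top$ with all $\kappa_e\ge0$.

Let $\mathcal H=\mathbf 1^\perp$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. We write
$$n=N-1,\qquad \nu=\|\Pi e_j\|=\sqrt{n/N}.$$
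All determinants are taken on $\mathcal H$. The biharmonic embedding is $v_j=L^\dagger e_j$, and the biharmonic distance is $d_B(i,j)=\|v_i-v_j\|$. The points $v_j$ are distinct.

Logarithms are natural, $C$ denotes an absolute constant that may change between occurrences, and $D(P\|Q)$ is relative entropy. Throughout,
$$\varepsilon=C_0\sqrt{\log N/m},$$
where $C_0$ is the absolute constant fixed in Section III.

### B. System Dynamics

The positions follow the dynamics of [1],
$$\ddot x=-Lx-L\dot x+w,$$
where $w$ consists of independent unit Gaussian white noise processes. The eigenmodes of $L$ evolve independently, and the mode with eigenvalue $\lambda_i>0$ has stationary variance $1/(2\lambda_i^2)$.

A *snapshot* is a sample of $y=\sqrt2\,\Pi x$ in steady state. Its law is $P_L=\mathcal N(0,(L^\dagger)^2)$, so
$$y=L^\dagger\xi,\qquad \xi\sim\mathcal N(0,\Pi).$$
Velocities are not observed. We collect $m$ independent snapshots as the columns of $Y=L^\dagger\Xi^\top$, where the $m$ rows of $\Xi$ are independent copies of $\xi$.

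### C. Estimator and Error Measure

Up to a constant, the negative log-likelihood per snapshot is
$$f(K)=\frac1{2m}\|KY\|_F^2-\log\det K,$$
with $f(K)=\infty$ for disconnected $K$. This function is strictly convex. The rows of $Y$ are almost surely distinct, so $\operatorname{tr}(Y^\top KY)>0$ for every nonzero candidate. Hence $f$ is coercive on the cone of candidates and has a unique minimizer.

**Definition II.1.** The *estimate* $\hat L$ is any candidate Laplacian with $f(\hat L)\le\min f+\varepsilon n$.

The minimization is a convex determinant problem in $\binom N2$ variables. Standard methods [15] reach this accuracy in a number of arithmetic operations polynomial in $N$, $m$, and the logarithm of the ratio between the largest and smallest distances among the rows of $Y$. We use "polynomial time" in this sense.

**Definition II.2.** The *Stein loss* of a positive definite operator $K$ on $\mathcal H$ is
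$$\mathcal S(K,L)=\operatorname{tr}(KL^\dagger)-\log\det(KL^\dagger)-n=\sum_{i=1}^n\phi(\theta_i),$$
where $\phi(t)=t-1-\log t$ and the $\theta_i>0$ are the eigenvalues of $KL^\dagger$ on $\mathcal H$.

This loss measures relative error, so it treats slow and fast modes equally. Expanding $f$ around $L$ gives
$$f(K)-f(L)=\sum_e g_e(\kappa_e-a_e)+\frac{\|(K-L)Y\|_F^2}{2m}+\mathcal S(K,L),\tag{1}$$
where $g_e=b_e^\top(\Xi^\top\Xi/m-\Pi)L^\dagger b_e$.

The standard deviation of $g_e$ has order $d_B(e)/\sqrt m$. Thus biharmonic distance is the noise level of the likelihood in the direction of an edge. On a cycle, the sum of these levels over the edges has order $N^{3/2}/\sqrt m$, so an edge-by-edge bound is too weak for our purpose.

## III. Sampling the Biharmonic Embedding

We retain the cancellations between edges by grouping them at the vertices. Define the *residual* of a candidate $K$ at vertex $j$ by
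$$r_j(K)=L^\dagger Ke_j=\sum_i\kappa_{ij}(v_j-v_i).$$
Row $j$ of $KY$ is $(\Xi r_j(K))^\top$, and $r_j(L)=\Pi e_j$.

When $m<n$, a large residual can lie in the kernel of $\Xi$. We show that such residuals account for only a small part of the total. The first step is a constraint that holds for all candidates.

**Lemma III.1.** There are closed convex sets $\Omega_0,\dots,\Omega_{N-1}\subset\mathcal H$, depending only on $L$ and each of standard Gaussian measure $1/N$, such that the functions
$$h_j(z)=\sup_{\omega\in\Omega_j}\langle-\omega,z\rangle\in(-\infty,\infty]$$
satisfy $\sum_jh_j(r_j(K))\le0$ for every candidate Laplacian $K$.

*Proof.* Let $g$ be standard Gaussian on $\mathcal H$. Following [11], consider
$$F(c)=\mathbb E\max_j\big(\langle g,v_j\rangle-c_j\big)+\frac1N\sum_jc_j .$$
This function is convex and is unchanged when a constant is added to all $c_j$. It is also at least $\frac1N\sum_jc_j-\min_jc_j$. It therefore has a minimizer $c$. Put
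$$\Omega_j=\{\omega:\ \langle\omega,v_j\rangle-c_j\ge\langle\omega,v_i\rangle-c_i\ \text{ for all } i\}.$$
Since the $v_j$ are distinct, ties have probability zero. So $F$ is differentiable, and
$$0=\partial F/\partial c_j=1/N-\mathbb P(g\in\Omega_j).$$

Choose any points $\omega_j\in\Omega_j$. Adding the defining inequalities for $i$ and $j$ gives $\langle\omega_j-\omega_i,v_j-v_i\rangle\ge0$. Because the weights of $K$ are symmetric and nonnegative,
$$\sum_j\langle\omega_j,r_j(K)\rangle=\sum_{i<j}\kappa_{ij}\langle\omega_j-\omega_i,v_j-v_i\rangle\ge0 .$$
Taking the infimum over each $\omega_j$ separately proves the lemma. ∎

We next use the matrix deviation inequality [14]. For a nonempty set $T$ of unit vectors in $\mathcal H$ and $u\ge0$, it states that
$$\sup_{z\in T}\big|\|\Xi z\|-\sqrt m\big|\le C_1\Big(\mathbb E\sup_{z\in T}\langle g,z\rangle+u\Big)\tag{2}$$
with probability at least $1-2e^{-u^2}$, where $C_1$ is an absolute constant.

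Set $C_0=16C_1$ and $\beta=\sqrt{2\log(2N)}$, so that $8C_1\beta\le\varepsilon\sqrt m$. Applying (2) to a single vector with $u=2\beta$ shows that each fixed $z\in\mathcal H$ satisfies
$$(1-\varepsilon)\|z\|\le\|\Xi z\|/\sqrt m\le(1+\varepsilon)\|z\|\tag{3}$$
with probability at least $1-N^{-8}$.

**Lemma III.2.** With probability at least $1-N^{-7}$, every candidate Laplacian $K$ satisfies
$$\frac1{\sqrt m}\sum_j\|\Xi r_j(K)\|\ge(1-\varepsilon)\sum_j\|r_j(K)\| .$$

*Proof.* Fix $j$. The function $\operatorname{dist}(\cdot,\Omega_j)$ is 1-Lipschitz and vanishes on a set of Gaussian measure at least $1/(2N)$. Gaussian concentration gives $\mathbb E\operatorname{dist}(g,\Omega_j)\le\beta$. This function is also convex, so $\operatorname{dist}(0,\Omega_j)\le\beta$ by Jensen's inequality. Hence, for every unit vector $z$,
$$h_j(z)\ge-\beta,\qquad \langle-g,z\rangle\le h_j(z)+\operatorname{dist}(g,\Omega_j).$$

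For $k\ge1$, let $T_k$ be the set of unit vectors with $h_j(z)+2\beta\le2^k\beta$. The second inequality gives $\mathbb E\sup_{T_k}\langle g,z\rangle\le2^k\beta$. Apply (2) to each nonempty $T_k$ with $u=2^k\beta$. The total failure probability is at most
$$\sum_{k\ge1}2(2N)^{-2\cdot4^k}\le N^{-8}.$$

Every unit vector with $h_j(z)<\infty$ satisfies $2^{k-1}\beta\le h_j(z)+2\beta\le2^k\beta$ for some $k\ge1$. By homogeneity, we obtain for all $z\in\mathcal H$
$$\|\Xi z\|\ge\sqrt m\,\|z\|-4C_1\big(h_j(z)+2\beta\|z\|\big).$$
With probability at least $1-N^{-7}$, this holds for every $j$. Substitute $z=r_j(K)$, sum over $j$, and apply Lemma III.1. ∎

## IV. Estimation of Weighted Networks

### A. The Laplacian

**Theorem IV.1.** Let $\mathcal G$ be any connected graph with nonnegative weights, and let $m\ge16C_0^2\log N$. With probability at least $1-N^{-6}$,
$$\mathcal S(\hat L,L)\le8\varepsilon n=O\Big(N\sqrt{\log N/m}\Big).$$

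*Proof.* The assumption on $m$ means that $\varepsilon\le1/4$. We work on the event that Lemma III.2 holds and that (3) holds for all $\Pi e_j$. This event has probability at least $1-2N^{-7}\ge1-N^{-6}$.

Put
$$M=\hat LL^\dagger,\qquad \rho_j=\|r_j(\hat L)\|/\nu,\qquad \bar\rho=\frac1N\sum_j\rho_j .$$
The Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$\operatorname{tr}M=\sum_j\langle r_j(\hat L),\Pi e_j\rangle\le n\bar\rho,\qquad \log\det M\le n\log\bar\rho .\tag{4}$$

Apply $t^2/2\ge\nu t-\nu^2/2$ to $t=\|\Xi r_j(\hat L)\|/\sqrt m$ and sum over $j$. By Lemma III.2,
$$\frac{\|\hat LY\|_F^2}{2m}\ge(1-\varepsilon)n\bar\rho-\frac n2 .$$
By (3), $\|LY\|_F^2/(2m)\le(1+\varepsilon)^2n/2$. Since $f(\hat L)\le f(L)+\varepsilon n$, it follows that
$$(1-\varepsilon)n\bar\rho-n-\log\det M\le3\varepsilon n .$$

Together with (4), this gives $\frac34\bar\rho-\log\bar\rho\le\frac74$, and therefore $\bar\rho\le5$. Consequently,
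$$n\bar\rho-n-\log\det M\le8\varepsilon n .\tag{5}$$
By (4), the left side is at least $\mathcal S(\hat L,L)$. ∎

The theorem also controls the spectrum. If $\hat\lambda_i$ are the ordered eigenvalues of $\hat L$, the trace inequality $\operatorname{tr}(\hat LL^\dagger)\ge\sum_{i\ge1}\hat\lambda_i/\lambda_i$ gives $\sum_{i\ge1}\phi(\hat\lambda_i/\lambda_i)\le8\varepsilon n$.

*Remark.* The proof covers two variations of the model.

- The law of $\Xi$ enters only through (2), which holds for independent isotropic sub-Gaussian rows [14]. So $\xi$ may be any such vector, with $C_0$ depending on its sub-Gaussian norm.
- The matrices $L$ and $K$ may be nonsingular *grounded* Laplacians, that is, Laplacians plus nonnegative diagonal matrices. Take $\mathcal H=\mathbb R^N$, $n=N$, and $\nu=1$. In Lemma III.1, add the point $v_*=0$, give its cell mass $1/2$, and give every other cell mass $1/(2N)$. A closed convex set of Gaussian measure $1/2$ contains the origin, so we may choose $\omega_*=0$. The rest of the proof is unchanged.

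### B. The Steady-State Distribution

Inequality (5) permits a few large residuals. We correct them using a second, independent matrix $Y'$ of $m$ snapshots. Let
$$s_j=\frac{\|e_j^\top\hat LY'\|}{\nu\sqrt m},$$
and let $\hat P$ be the centered Gaussian law on $\mathcal H$ with precision matrix $\hat L\operatorname{diag}(s_j^{-2})\hat L$.

**Theorem IV.2.** Under the assumptions of Theorem IV.1, with probability at least $1-N^{-5}$,
$$D(P_L\|\hat P)\le9\varepsilon n .$$

*Proof.* Condition on $\hat L$, and apply (3) to its $N$ residuals and the second sample. With probability at least $1-N^{-7}$, we have $s_j=\rho_jt_j$ with $|t_j-1|\le\varepsilon$ for all $j$.

The compression of $\operatorname{diag}(s_j^{-2})$ to $\mathcal H$ has determinant
$$\Big(\prod_js_j^{-2}\Big)\frac1N\sum_js_j^2\ \ge\ \prod_js_j^{-2\nu^2}.$$
The formula for the relative entropy of Gaussian laws now gives
$$
\begin{aligned}
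D(P_L\|\hat P)&\le\frac{\nu^2}2\sum_j(t_j^{-2}-1)+\nu^2\sum_j\log s_j-\log\det M\\
&=\frac{\nu^2}2\sum_j\phi(t_j^{-2})+\nu^2\sum_j\log\rho_j-\log\det M .
\end{aligned}
$$
We have $\phi(t_j^{-2})\le(t_j-1/t_j)^2\le2\varepsilon$, so the first term is at most $\varepsilon n$. By $\log\rho_j\le\rho_j-1$ and (5), the remaining terms total at most $8\varepsilon n$. ∎

### C. Edge Weights

The next lemma converts Stein loss into a count of inaccurate weights. Its bound involves only the degrees of the vertices being counted, so hubs elsewhere in the graph have no effect.

**Lemma IV.3.** Let $K$ be a connected candidate Laplacian, and let $W\ge\delta>0$. The number of pairs $\{i,j\}$ with $d_i,d_j\le W$ and $|\kappa_{ij}-a_{ij}|\ge\delta$ is at most $57(W/\delta)^2\,\mathcal S(K,L)$.

*Proof.* Let $U=\{j:d_j\le W\}$. We first show that every symmetric matrix $T$ supported on $U\times U$ with $\|T\|\le1/(4W)$ satisfies
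$$\mathcal S(K,L)\ge\operatorname{tr}\big(T(K-L)\big)-4W^2\|T\|_F^2 .\tag{6}$$
This step applies to any positive definite $K$ on $\mathcal H$.

Put $Z=L^{1/2}TL^{1/2}$ and $\Theta=L^{\dagger/2}KL^{\dagger/2}$. The principal submatrix of $L$ on $U$ has norm at most $2W$. Hence $\|Z\|\le1/2$ and $\|Z\|_F\le2W\|T\|_F$. The operator $(I-Z)\Theta$ has positive eigenvalues on $\mathcal H$, so
$$\operatorname{tr}((I-Z)\Theta)-\log\det((I-Z)\Theta)\ge n.$$
Using $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$, we obtain (6).

Now rescale the weights so that $\delta=1$, and call the pairs being counted *bad*. Vertex $j$ belongs to at most $K_{jj}+d_j$ bad pairs.

Let $U'=\{j\in U:K_{jj}>2W\}$ and $\sigma=\sum_{j\in U'}K_{jj}$. Taking $T=\operatorname{diag}(\mathbf 1_{U'})/(8W)$ in (6) gives
$$\mathcal S(K,L)\ge\frac{\sigma}{16W}-\frac{|U'|}{16}\ge\frac{\sigma}{32W}.$$
So at most $3\sigma/2\le48W\mathcal S(K,L)$ bad pairs meet $U'$.

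The other $t$ bad pairs form a graph of maximum degree at most $3W$. On these pairs, put $T_{ij}=\operatorname{sign}(K_{ij}-L_{ij})/(12W^2)$, and put $T_{ij}=0$ elsewhere. Then $\|T\|\le1/(4W)$, and (6) gives
$$\mathcal S(K,L)\ge\frac t{6W^2}-\frac t{18W^2}=\frac t{9W^2}.$$
Since $W\ge1$, the two counts add up to at most $57W^2\mathcal S(K,L)$. ∎

To *round* a candidate means to declare $e$ an edge exactly when $\kappa_e\ge1/2$. If $\mathcal G$ is unweighted with maximum degree at most $\Delta$, the lemma shows that
$$\#\{\text{misclassified pairs}\}\le228\,\Delta^2\,\mathcal S(K,L).\tag{7}$$
Combining this with Theorem IV.1 gives the following result.

**Corollary IV.4.** Let $\mathcal G$ be connected and unweighted with maximum degree at most $\Delta$, and let $0<\eta\le1$. If $m\ge C\eta^{-2}\Delta^2\log N$, then with probability at least $1-N^{-6}$, rounding $\hat L$ misclassifies at most $\eta\Delta N$ pairs.

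## V. Exact Recovery of Unweighted Networks

In this section, $\mathcal G$ is connected and unweighted, and $\Delta$ is a known bound on its degrees.

### A. Arbitrary Graphs

**Theorem V.1.** If $m\ge32\Delta^2\log N$, then with probability at least $1-N^{-2}$, the graph $\mathcal G$ is the unique minimizer of $f$ among connected unweighted graphs of maximum degree at most $\Delta$.

*Proof.* Let $K$ be the Laplacian of such a graph that differs from $\mathcal G$ in $t\ge1$ pairs. Let $\sigma_i$ and $\theta_i$ be the singular values and eigenvalues of $KL^\dagger$ on $\mathcal H$. The Hellinger affinity of $P_K$ and $P_L$ is
$$\mathcal A=\prod_i(\cosh\log\sigma_i)^{-1/2}.$$

By Weyl's majorant theorem [16], $(\log\sigma_i)$ majorizes $(\log\theta_i)$. The function $\log\cosh x$ is convex and is at least $2\tanh^2(x/2)$. Therefore
$$-\log\mathcal A\ge\sum_i\Big(\frac{\theta_i-1}{\theta_i+1}\Big)^2=\big\|(K+L)^{\dagger/2}(K-L)(K+L)^{\dagger/2}\big\|_F^2 .$$
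Since $\|K+L\|\le4\Delta$ and $\|K-L\|_F^2\ge2t$, the right side is at least $t/(8\Delta^2)$.

Markov's inequality for the square root of the likelihood ratio gives
$$\mathbb P\big(f(K)\le f(L)\big)\le\mathcal A^m\le N^{-4t}.$$
There are at most $(N^2/2)^t$ such graphs, and summing over $t$ completes the proof. ∎

### B. Graphs with Short Edges

The preceding estimator requires a search. Convex programs suffice when we have a bound on the biharmonic length of the edges, which is a bound on the pairwise variance of adjacent vertices.

**Theorem V.2.** Suppose that a known number $R$ satisfies $d_B(e)\le R$ for every edge $e$ of $\mathcal G$. If $m\ge CR^2\Delta^4\log N$, then $\mathcal G$ can be recovered exactly in polynomial time with probability at least $1-N^{-2}$.

*Proof.* Let $\mathcal C$ be the set of pairs with $\|Y^\top b_e\|\le2R\sqrt m$, and put $\tau=1/(1000\Delta^2)$.

Since $\|L\|\le2\Delta$, we have $R^2\ge1/(2\Delta^2)$, and so $m$ exceeds a large multiple of $\log N$. By (3) and Bernstein's inequality, the following statements hold with probability at least $1-N^{-2}$:

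- The set $\mathcal C$ contains all edges, and every pair in it has $d_B(e)\le4R$.
- Every pair satisfies $|g_e|\le C'd_B(e)\sqrt{\log N/m}$, for an absolute constant $C'$.

If $C$ is large enough, it follows that $|g_e|\le\tau$ on $\mathcal C$.

Start with $\kappa^{0}=0$. At step $k$, minimize
$$f(K)+\tau\|\kappa-\kappa^{k}\|_1$$
to within $\tau$ over the candidates supported on $\mathcal C$. Round the solution to obtain $\kappa^{k+1}$.

Let $t_k=\|\kappa^k-a\|_1$ be the number of misclassified pairs. The true Laplacian is feasible, so (1) shows that the solution $K$ at step $k$ satisfies
$$\mathcal S(K,L)\le\tau\big(\|\kappa-a\|_1+t_k-\|\kappa-\kappa^k\|_1+1\big)\le\tau(2t_k+1).$$
By (7), $t_{k+1}\le0.456\,t_k+0.228$. Hence $t_k\le2^{-k}N^2/2+0.42$. After $\lceil2\log_2N\rceil$ steps, the integer $t_k$ is zero. ∎

## VI. Lower Bounds and Comparison with Other Orders

### A. Optimality

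**Theorem VI.1.** There are absolute constants $N_0$ and $d_0$ with the following property. Let $N\ge N_0$, let $d$ be even with $d_0\le d\le N^{1/3}$, and let $m\le d^2\log N/400$. For each estimator below, there is an unweighted $d$-regular graph with $\lambda_1\ge d/2$ on which the stated error occurs with probability at least $1/2$.

1. Any estimator of the graph misclassifies more than $Nd/20$ pairs.
2. Any positive definite estimator $K$ on $\mathcal H$ has $\mathcal S(K,L)>N/(1000d)$.
3. Any estimator $Q$ of the snapshot law has $D(P_L\|Q)>N/(1000d)$.

The proof is given in Appendix B. Part 1 shows that the order $\Delta^2\log N$ is necessary in Theorem V.1, and in Corollary IV.4 for small $\eta$, when $d_0+1\le\Delta\le N^{1/3}$.

For $\log N\le m\le\sqrt N$ and large $N$, take $d$ to be the least even integer that is at least $\max(d_0,20\sqrt{m/\log N})$. Parts 2 and 3 then show that the rate $N\sqrt{\log N/m}$ in Theorems IV.1 and IV.2 cannot be improved.

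### B. First and Higher Orders

For first-order consensus, the covariance is proportional to $L^\dagger$. The data term of the likelihood is then a multiple of $\sum_e\kappa_e\|Y^\top b_e\|^2/m$. Its summands are nonnegative, so it is enough to estimate each resistance distance to small relative error. The cancellations treated in Section III do not arise.

Higher powers of $L^\dagger$ define the higher harmonic distances [17]. Let $P_L^{(p)}=\mathcal N(0,(L^\dagger)^p)$. The next theorem shows that $p=2$ is the largest exponent for which a result like Theorem IV.2 can hold.

**Theorem VI.2.** Let $p>2$ and $\gamma=\min(p/2-1,1)$. Let $N\ge4$ be even, and let $m\le\gamma N/(40p)$. For every estimator $Q$ based on $m$ independent samples from $P_L^{(p)}$ and every $B<\infty$, there is a connected weighted graph on which $D(P_L^{(p)}\|Q)>B$ with probability at least $1/2$.

The proof is given in Appendix C.

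## VII. Analytical Examples

### A. Expanders and Tori

If $\lambda_1\ge\Delta/2$, we may take $R=2\sqrt2/\Delta$. Theorem V.2 then gives exact recovery in polynomial time from $O(\Delta^2\log N)$ snapshots, which matches Theorem VI.1.

In an edge-transitive graph with edge set $\mathcal E$, the identity $\sum_{e\in\mathcal E}d_B^2(e)=\operatorname{tr}L^\dagger$ [17] gives $R^2=\operatorname{tr}L^\dagger/|\mathcal E|$. For tori, this is $O(\log N)$ in dimension two and $O(1)$ in each fixed higher dimension [2]. Theorem V.2 therefore needs $O(\log^2N)$ and $O(\log N)$ snapshots, respectively.

### B. Cycles and Other Vertex-Transitive Graphs

In a cycle, $R^2=(N-1/N)/12$ [1], so Theorem V.2 needs more than $N$ snapshots. Corollary IV.4 gives a much smaller bound.

**Proposition VII.1.** Every connected, unweighted, vertex-transitive graph of degree $\Delta$ can be recovered exactly in polynomial time from $O(\Delta^4\log^2N)$ snapshots, with probability at least $1-N^{-2}$.

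*Proof.* Take a batch of $C\Delta^4\log N$ snapshots. Relabel the vertices uniformly at random, compute and round $\hat L$, and restore the labels. The probability of misclassifying a pair is then constant on each orbit of the automorphism group.

Each orbit contains at least $N/2$ pairs. By Corollary IV.4 with $\eta=1/(20\Delta)$, the expected number of errors is at most $N/8$. So each pair is misclassified with probability at most $1/4$. Take a majority vote over $C\log N$ independent batches, and apply Hoeffding's inequality and a union bound. ∎

### C. Two Hubs

For weighted graphs, an estimator cannot be accurate on every edge, even if the weighted degrees are bounded. The proof uses the second-moment argument for detection in regression [18].

**Proposition VII.2.** Let $N=2q+2$ and $m=o(\sqrt N)$. For large $N$, no estimator determines $a_{01}$ with error less than $1/2$, with probability at least $2/3$, on all connected graphs with weighted degrees at most $3$.

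*Proof.* Join vertices $0$ and $1$ with weight $a$. Join every other vertex $i$ to them with weights $t(1+\alpha_i)/2$ and $t(1-\alpha_i)/2$, where $t>0$ is small.

A snapshot is equivalent to the variables $\zeta=y_0-y_1$ and $z_i=t(y_i-(y_0+y_1)/2)$. The equation $Ly=\xi$ gives
$$\xi_i=z_i-t\alpha_i\zeta/2,\qquad \xi_0-\xi_1=(2a+qt)\zeta-\sum_i\alpha_iz_i .$$
As $t\to0$, their law converges in total variation to that of
$$z_i=\xi_i,\qquad \zeta=\frac{\xi_0-\xi_1+\sum_i\alpha_i\xi_i}{2a}.$$

Group the vertices $i\ge2$ into $q$ pairs, and let $X\in\mathbb R^q$ contain the differences of $z$ within the pairs, divided by $\sqrt2$. We compare two hypotheses.

- Under the first, $a=1$ and $\alpha=0$. Then $(X,\sqrt2\zeta)$ is standard Gaussian.
- Under the second, $a=2$, and $\alpha$ takes the values $\sqrt3u_l$ and $-\sqrt3u_l$ on pair $l$, where $u$ is uniform in $\{\pm q^{-1/2}\}^q$. Given $u$, the marginal laws of $X$ and $\sqrt2\zeta$ are unchanged, and their cross-covariance is $\sqrt3u/2$.

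The sums of $z$ within the pairs are independent of $(X,\zeta)$ and have the same law in both cases. With $u'$ an independent copy of $u$, the second moment of the likelihood ratio is
$$\mathbb E\big(1-\tfrac34\langle u,u'\rangle\big)^{-m}\le\mathbb E\,e^{3m|\langle u,u'\rangle|}\longrightarrow1,$$
because $m=o(\sqrt q)$. The total variation distance between the hypotheses therefore tends to zero. ∎

## VIII. Conclusion

We have shown that logarithmically many independent position snapshots determine every connected second-order consensus network up to small Stein loss per vertex. A single convex program attains the optimal rate for $C\log N\le m\le\sqrt N$, however poor the coherence of the network is. We have also found the sample complexity of exact recovery for unweighted graphs over a wide range of degrees, and shown that the distributional guarantee fails for every exponent above the biharmonic one.

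Two questions remain open. We do not know whether every unweighted graph can be recovered exactly from $O(\Delta^2\log N)$ snapshots in time polynomial in $N$, with an exponent independent of $\Delta$. We also do not know whether Theorem IV.2 holds without the rescaling.

## Appendix A: Two Forms of Fano's Inequality

Let $L$ be uniform in a finite family $\mathcal F$, and let $P_L$ denote the law of one sample. Suppose that $D(P_L\|Q_0)\le B_0$ for a fixed law $Q_0$ and all $L\in\mathcal F$. Fano's inequality for lists [19] states that a list of at most $\Lambda<|\mathcal F|$ members, computed from $m$ samples, contains $L$ with probability at most
$$\frac{mB_0+\log2}{\log(|\mathcal F|/\Lambda)}.\tag{8}$$

Suppose next that one estimator identifies each member of $\mathcal F$ from $m'$ samples with probability at least $1/2$. Then, for every law $Q$,
$$\#\{L\in\mathcal F:\ D(P_L\|Q)\le B\}\le4e^{2m'B}.\tag{9}$$
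This follows by applying (8) to the subfamily on the left, with $\Lambda=1$ and $Q_0=Q$.

## Appendix B: Proof of Theorem VI.1

Let $\mathcal F$ be the set of simple $d$-regular graphs on $N$ labeled vertices with $\lambda_1\ge d/2$. We use two known facts, both valid for $d\le N^{1/3}$.

- With probability tending to one, the nontrivial adjacency eigenvalues of a uniform $d$-regular graph are $O(\sqrt d)$ [20].
- The number of $d$-regular graphs is $(Nd-1)!!\,(d!)^{-N}e^{O(d^2)}$ [21].

Since $(Nd-1)!!\,(d!)^{-N}\ge(N/(ed))^{Nd/2}$, large enough constants $d_0$ and $N_0$ give
$$\log|\mathcal F|\ge0.3\,Nd\log N .$$

For $L,L'\in\mathcal F$, put $M=L'L^\dagger$. Its eigenvalues $\theta_i$ on $\mathcal H$ are at least $1/4$, and
$$\sum_i(\theta_i-1)^2\le\|M-\Pi\|_F^2\le8N/d .$$
Using $\phi(\theta)\le(\theta-1)^2/\theta$, we obtain
$$D(P_L\|P_{L'})=\tfrac12\|M-\Pi\|_F^2+\sum_i\phi(\theta_i)\le36N/d .$$

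For each part of the theorem, form the list of members of $\mathcal F$ for which the output of the estimator does not have the stated error. We claim that this list has at most $N^{0.1Nd}$ members.

1. At most $N^{2t}$ graphs differ from a given graph in at most $t$ pairs. Take $t=Nd/20$.
2. Suppose that $L$ and $L'$ are in the list and differ in $t$ pairs. Apply (6) with $W=d$ to $L$ with $T=(L'-L)/(16d^2)$, and to $L'$ with $-T$. Adding gives $\mathcal S(K,L)+\mathcal S(K,L')\ge t/(16d^2)$. So $t\le Nd/20$, and the count in part 1 applies.
3. By Theorem V.1, inequality (9) holds with $m'\le33d^2\log N$. For $B=N/(1000d)$, the list has at most $4N^{0.066Nd}$ members.

By (8), the list contains $L$ with probability at most
$$\frac{36mN/d+\log2}{0.2\,Nd\log N}\le\frac12 .$$
Hence the stated error has probability at least $1/2$ on some member of $\mathcal F$. ∎

## Appendix C: Proof of Theorem VI.2

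Write $N=2q$. We let $t\to0$ with $q$ and $p$ fixed, and implied constants may depend on both.

Take a complete graph on $q$ *core* vertices, with weights in $[1,2]\cap t^{\gamma/2}\mathbb Z$ and Laplacian $A$. Attach one leaf to each core vertex with weight $t$. The resulting family $\mathcal F$ satisfies
$$\log|\mathcal F|=(1+o(1))\binom q2\frac\gamma2\log\frac1t .$$

Diagonalizing $A$ splits $L$ into blocks
$$\begin{pmatrix}\mu+t&-t\\-t&t\end{pmatrix},$$
where $\mu=0$ or $\mu\in[q,2q]$. For $\mu=0$, the eigenvalues are $0$ and $2t$. For $\mu>0$, one eigenvalue has order one. The other is $t(1+O(t))$, and its unit eigenvector has core coordinate of order $t$.

All nonzero eigenvalues thus lie in $[t/2,3q]$. With $Q_0=\mathcal N(0,(t/2)^{-p}\Pi)$, we get
$$D(P_L^{(p)}\|Q_0)\le(1+o(1))\,pq\log(1/t).$$

We next show that $q$ samples identify $L$ within $\mathcal F$. Write a sample as $y=(y_c,y_\ell)$, with core and leaf parts, and let $\Pi_q$ be the centering projection on $\mathbb R^q$. The vectors $z=\Pi_qy_c$ and $z'=t\,\Pi_q(y_\ell-y_c)$ are observable, and
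$$Az-z'=\Pi_q(Ly)_c .$$
By the block decomposition, $z$ has variance $\Omega(t^{2-p})$ in every unit direction orthogonal to $\mathbf 1$. The right side has variance $O(1+t^{4-p})$ in every unit direction. The ratio of the standard deviations is $O(t^\gamma)$.

With probability tending to one, uniformly over $\mathcal F$, the matrix of $q$ samples of $z$ therefore has least singular value at least $t^{1-p/2+\gamma/8}$ on $\mathbf 1^\perp$. The matrix of errors has norm at most $t^{1-p/2+7\gamma/8}$. Least squares then determines $A$ to within $t^{3\gamma/4}=o(t^{\gamma/2})$, and rounding to the grid of weights identifies it.

So (9) holds with $m'=q$. For any output $Q$, the list of members with $D(P_L^{(p)}\|Q)\le B$ has at most $4e^{2qB}$ elements, a number independent of $t$. By (8), this list contains $L$ with probability at most
$$(1+o(1))\frac{4mp}{\gamma(q-1)}\le0.4+o(1).$$
Taking $t$ small enough completes the proof. ∎
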